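# STABLE PHASELESS SUPER-RESOLUTION USING AN ORDER-OPTIMAL NUMBER OF MASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Phaseless super-resolution asks for a spike train of length $N$, given the $K$ lowest Fourier magnitudes of a few masked copies of it. The guarantee of Jaganathan et al. for this problem requires $K\ge 2N/\Delta$, where $\Delta$ is the minimum separation. It also requires non-vanishing Fourier coefficients and noiseless data.

Let $k=\lfloor N/\Delta\rfloor$. For every $K\le k$, we construct $\mathcal O(k/K+\log 2k)$ random band-limited masks for which their semidefinite program, with a small enough trace weight, recovers *all* $\Delta$-separated signals with high probability. No condition is placed on the Fourier coefficients. Under arbitrary noise, the error at the $k$ lowest frequencies is at most an absolute constant times the mean noise level. We show that every algorithm with this property needs this many masks, up to a constant factor.

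***Index Terms***— Phaseless super-resolution, masks, noise stability, semidefinite relaxation, transportation inequality.

## 1. INTRODUCTION

An optical detector records intensities, and it records them over a limited range of frequencies. Recovering point sources from such data is called *phaseless super-resolution*. The missing phases can be compensated for by placing known masks in front of the object and recording one pattern per mask.

Jaganathan, Saunderson, Fazel, Eldar and Hassibi [1] proposed three masks and a semidefinite program (SDP) for this task. Their Theorem 3.1 asserts exact recovery from noiseless data when $K\ge 2N/\Delta$ and the first $K$ Fourier coefficients of the signal are non-zero. The second condition already excludes two equal spikes half a period apart. They leave open the effect of noise and the performance of other sets of masks.

In this work, we determine the order of the number of masks that stable recovery requires. Let $k=\lfloor N/\Delta\rfloor\geq 2$, let $1\le K\le k$, and normalize the masks to have mean energy at most one at each point. Call a method stable if, for every $\Delta$-separated signal, its error at the $k$ lowest frequencies is at most a fixed, sufficiently large constant times the mean noise level. Then the least number of masks that admits a stable method is

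$$R\asymp k/K+\log k,$$

whatever the size $N$ of the grid. The upper bound (Theorem 3.4) is attained by the SDP of [1], with trace weight $\mathcal O(\Delta^{-2})$ and one random draw of masks for all signals. The lower bound (Theorem 4.1) holds for all masks and all algorithms.

For $K\approx k/\log k$, the design uses $\mathcal O(\log k)$ masks, $\mathcal O(k)$ measurements and $\mathcal O(k)$ low frequencies of the signal. All three orders are optimal. Compared with [1], the non-vanishing condition is removed, the detector may be narrower, and noise is allowed, with the same order of measurements. The cost is that more than three masks are used. This cost cannot be avoided: any three masks amplify noise by at least $(k^{1/3}-1)/2$, even on single spikes.

**Existing work:** The design of [1] was extended to more flexible sets of five masks in [2] and to the continuous domain in [3]; see also the thesis [4]. These designs link Fourier coefficients in pairs and rely on non-vanishing conditions. In [5], sparse measures are identified by a Prony-type method from intensities indexed by the vertices and edges of a graph.

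When all $N$ frequencies are observed, a fixed signal is recovered by an SDP from $\mathcal O(\log^4N)$ [6], $\mathcal O(\log^2N)$ [7] or, most recently, $\mathcal O(\log N)$ [8] random masks. In that setting, [9] proves stability for a fixed signal with noise amplification $\mathcal O(\log^2N)$. These results do not cover low-pass data.

Section 2 fixes the model. Section 3 develops the analysis, constructs the masks and proves the guarantee. Section 4 proves the lower bound, and Section 5 lists open questions.

**Acknowledgement of ideas:** Determining a low-frequency matrix first and using sparsity afterwards is the strategy of [1], which credits [10]. Lemma 3.1 adapts the inexact certificates of Candès and Li [11]. Lemma 3.2 is a low-pass counterpart of the uniform Gaussian approximation of Cherapanamjeri and Nelson [12], who use polylogarithmically many full Hadamard blocks. Our proof of it rests on Talagrand's transportation inequality [13, 14]. Lemma 3.3 lifts arguments of Candès and Fernandez-Granda [15, 16]. Single spikes were used for a lower bound on erasure masks in [7].

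## 2. PROBLEM SETUP

Let $\mathbf x_0\in\mathbb C^N$ be the signal and $\mathbf X_0=\mathbf x_0\mathbf x_0^\star$. For any integer $j$, put $f_j[n]=e^{i2\pi jn/N}$, so that $\mathbf f_j^\star\mathbf x_0$ is the $j$th DFT coefficient. The masks are diagonal matrices $\mathbf D_r$ with diagonals $\mathbf d_r$. Define

$$\mathcal A(\mathbf X)[m,r]=\mathbf f_m^\star\mathbf D_r\mathbf X\mathbf D_r^\star\mathbf f_m,\qquad 0\le m<K,\quad 0\le r<R.$$

We write $\operatorname{avg}$ for the mean over the $KR$ pairs $(m,r)$. The data is any real array $\mathbf Z$ with

$$\operatorname{avg}|\mathbf Z-\mathcal A(\mathbf X_0)|\le\eta. \tag{1}$$

To prevent noise from being suppressed by rescaling the masks, we require

$$\frac1R\sum_r|d_r[n]|^2\le1\quad\text{for every } n. \tag{2}$$

The masks have *bandwidth* $W$ if each $\mathbf d_r$ is a combination of the $\mathbf f_l$ with $|l|\le W$.

Fix an integer $1\le\Delta\le N$ and let $k=\lfloor N/\Delta\rfloor$. A set is *$\Delta$-separated* if its distinct elements are at cyclic distance at least $\Delta$. A signal is $\Delta$-separated if its support is, so it has at most $k$ spikes. For a general signal, let

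$$\sigma=\min_V\left(\|\mathbf x_0\|_1^2-\|\mathbf x_0|_V\|_1^2\right),$$

where $V$ ranges over non-empty $\Delta$-separated sets. Thus $\sigma=0$ for separated signals.

For matrices, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm and $\|\cdot\|_*$ is the nuclear norm. With $\mathbf F_k$ the first $k$ rows of the DFT matrix, the error at the resolution of the spacing is

$$\|\mathbf H\|_{\rm lo}=\tfrac1k\|\mathbf F_k\mathbf H\mathbf F_k^\star\|_*.$$

A single unit spike has $\|\mathbf X_0\|_{\rm lo}=1$. The symbols $C,c$ denote positive absolute constants that may change from line to line.

## 3. METHODOLOGY

### 3.1. Semidefinite relaxation-based reconstruction

We reconstruct by solving

$$\begin{aligned}&\text{minimize}&&\|\mathbf X\|_1+\lambda\operatorname{trace}(\mathbf X)\\&\text{subject to}&&\operatorname{avg}|\mathbf Z-\mathcal A(\mathbf X)|\le\eta,\qquad\mathbf X\succcurlyeq0.\end{aligned}\tag{3}$$

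For $\eta=0$, this is the program of [1].

### 3.2. Analysis Framework

The analysis has three parts. Lemma 3.1 shows that positivity alone gives stable phase retrieval if the measurements of every vector look Gaussian. Lemma 3.2 verifies this property for a cyclic model with few frequencies. Lemma 3.3 uses the objective of (3) to pass from low frequencies to the whole signal.

*Gaussian* will mean having independent circular complex normal entries of unit variance, and $\xi,\xi'$ are independent Gaussian scalars. We use two facts about a Gaussian array $\mathbf g$. First, if $F$ is real and $\ell$-Lipschitz, then each of the events $\pm(F(\mathbf g)-\mathbb EF(\mathbf g))\ge t$ has probability at most $e^{-t^2/\ell^2}$. Second, if $F\ge0$ is continuous and integrable, then

$$\mathbb E\exp\Big(\min_{\mathbf h}\big\{F(\mathbf h)+\|\mathbf h-\mathbf g\|_F^2\big\}\Big)\le\exp\big(\mathbb EF(\mathbf g)\big). \tag{4}$$

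This is the dual form [14] of Talagrand's inequality [13], scaled to complex variables. It extends from bounded $F$ by truncation and monotone convergence.

For a $K\times R$ array $\mathbf y$, put $\|\mathbf y\|_{\rm av}=(\operatorname{avg}|\mathbf y|^2)^{1/2}$. For a linear map $\mathbf A:\mathbb C^L\to\mathbb C^{K\times R}$, put $\|\mathbf A\|_{\rm av}=\sup_{\|\mathbf v\|_2=1}\|\mathbf A\mathbf v\|_{\rm av}$. Scalar functions act on arrays entrywise. We call $\mathbf A$ *$\delta$-normal* if $\|\mathbf A\|_{\rm av}^2\le1+\delta$ and

$$\big|\operatorname{avg}\cos(2\operatorname{Re}\mathbf A\mathbf z)-e^{-\|\mathbf z\|_2^2}\big|\le\delta\quad\text{whenever }\|\mathbf z\|_2\le1/\delta.$$

**Lemma 3.1.** *Let $\mathbf A$ be $\delta$-normal with $\delta=10^{-6}$, and write $(\mathbf A\mathbf v)[m,r]=\mathbf a_{m,r}^\star\mathbf v$. For all $\mathbf Y\succcurlyeq0$ and $\mathbf y\in\mathbb C^L$, the matrix $\mathbf M=\mathbf Y-\mathbf y\mathbf y^\star$ satisfies*

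$$\|\mathbf M\|_*\le6\operatorname{avg}|\mathbf a^\star\mathbf M\mathbf a|.$$

*Proof.* Let $\|\mathbf u\|_2\le1$, $\|\mathbf v\|_2=1$ and $\tau=\sqrt\delta$. For $t\in\{0,\tau\}$, put $\mathbf z=\xi\mathbf u+\sqrt t\,\xi'\mathbf v$. Every vector $\mathbf a$ satisfies

$$e^{-|\mathbf a^\star\mathbf u|^2-t|\mathbf a^\star\mathbf v|^2}=\mathbb E_{\xi,\xi'}\cos(2\operatorname{Re}\mathbf a^\star\mathbf z).$$

We compare the average of the left side over the $\mathbf a_{m,r}$ with its expectation for a Gaussian $\mathbf a$. For Gaussian $\mathbf a$ and fixed $\mathbf z$, the cosine has mean $e^{-\|\mathbf z\|_2^2}$. Also, $\mathbb P(\|\mathbf z\|_2>1/\delta)\le2\delta^2$. Hence the average and the expectation differ by at most $\delta+4\delta^2\le2\delta$.

Put $\beta(s)=(1-e^{-\tau s})/\tau$. Subtracting the cases $t=0$ and $t=\tau$ shows that the average and the Gaussian expectation of $e^{-|\mathbf a^\star\mathbf u|^2}\beta(|\mathbf a^\star\mathbf v|^2)$ differ by at most $4\tau$.

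Next, $0\le s-\beta(s)\le\tau s^2/2$ for $s\geq 0$. At $s=|\mathbf a^\star\mathbf v|^2$, this gap has Gaussian expectation at most $\tau$. By the case $\mathbf u=0$, its average is at most $(1+\delta)-(1-5\tau)\le6\tau$. Therefore the average and the Gaussian expectation of $e^{-|\mathbf a^\star\mathbf u|^2}|\mathbf a^\star\mathbf v|^2$ differ by at most $10\tau=0.01$.

Let $\mathbf S_{\mathbf u}=\operatorname{avg}\big(e^{-|\mathbf a^\star\mathbf u|^2}\mathbf a\mathbf a^\star\big)$. Since $\mathbb Ee^{-|\xi|^2}=1/2$ and $\mathbb E|\xi|^2e^{-|\xi|^2}=1/4$, we have shown that, for every unit $\mathbf u$,

$$\|\mathbf S_0-\mathbf I\|_{\rm op}\le0.01,\qquad\|\mathbf S_{\mathbf u}-\tfrac12\mathbf I+\tfrac14\mathbf u\mathbf u^\star\|_{\rm op}\le0.01.$$

Thus $2\mathbf S_0-4\mathbf S_{\mathbf u}$ is within $0.06$ of $\mathbf u\mathbf u^\star$, and it is an average of the $\mathbf a\mathbf a^\star$ with weights in $[-2,2]$. With $\rho=\operatorname{avg}|\mathbf a^\star\mathbf M\mathbf a|$, it follows that

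$$|\operatorname{trace}\mathbf M|\le\rho+0.01\|\mathbf M\|_*,\qquad\|\mathbf M\|_{\rm op}\le2\rho+0.06\|\mathbf M\|_*.$$

The matrix $\mathbf M$ has at most one negative eigenvalue. So $\|\mathbf M\|_*\le\operatorname{trace}\mathbf M+2\|\mathbf M\|_{\rm op}\le5\rho+0.13\|\mathbf M\|_*$, which proves the claim. □

We now introduce the cyclic model. For $L\ge K$ and $\mathbf g\in\mathbb C^{R\times L}$, let

$$(\mathbf U_{\mathbf g}\mathbf v)[m,r]=\sum_{l=0}^{L-1}g[r,l]\,v[l]\,e^{i2\pi ml/L}.$$

Divide the indices into $K$ *cells* $I_s=\{l:s\le lK/L<s+1\}$, each of size at most $\lceil L/K\rceil$. With $C_1=e^{2\pi}$, we have

$$\|\mathbf U_{\mathbf g}\mathbf v\|_{\rm av}^2\le\frac{C_1^2}R\sum_s\|\mathbf v_{I_s}\|_2^2\,\|\mathbf g_{I_s}\|_F^2, \tag{5}$$

where $\mathbf g_{I}$ consists of the columns in $I$. To see this, write $lK/L=s+t_l$ with $0\le t_l<1$ and expand

$$e^{i2\pi ml/L}=e^{i2\pi ms/K}\sum_{j\ge0}\frac{(i2\pi m/K)^j\,t_l^j}{j!}.$$

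For each $j$, apply Parseval's identity on $\mathbb Z_K$ and Cauchy–Schwarz within each cell. The $j$th term has norm at most $(2\pi)^j/j!$ times $\big(R^{-1}\sum_s\|\mathbf v_{I_s}\|_2^2\|\mathbf g_{I_s}\|_F^2\big)^{1/2}$, and summing over $j$ gives (5). In particular, $\|\mathbf U_{\mathbf g}\|_{\rm av}\le C_1\|\mathbf g\|_F/\sqrt R$.

**Lemma 3.2.** *For each $\delta\in(0,1)$, there are $C_\delta,c_\delta>0$ with the following property. If $\mathbf g$ is Gaussian and $R\ge C_\delta(L/K+\log K)$, then $\mathbf U_{\mathbf g}$ is $\delta$-normal with probability at least $1-C_\delta e^{-c_\delta R}$.*

*Proof.* Let $\varepsilon,\theta\in(0,1/4)$, to be chosen in terms of $\delta$ alone.

*Step 1: discretization.* Fix an $\varepsilon$-net of the unit sphere of each $\mathbb C^{I_s}$, of size at most $(3/\varepsilon)^{2|I_s|}$. A *letter* is a vector supported in one cell, with direction in the net and norm a positive multiple of $\varepsilon/\sqrt K$ not exceeding 1. The number of letters is at most

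$$T=K^{3/2}\varepsilon^{-1}(3/\varepsilon)^{2\lceil L/K\rceil}.$$

A *word* is a sequence of letters $\mathbf u_1,\dots,\mathbf u_J$ in distinct cells whose weights $\alpha_j=\|\mathbf u_j\|_2^2$ are non-increasing and sum to at most 1. Write $\mathbf v_j=\mathbf u_1+\dots+\mathbf u_j$.

Every unit vector is within $2\varepsilon$ of the sum $\mathbf v_J$ of some word. Indeed, round the norm of each cell down, move its direction to the net, discard the zero cells and sort the rest.

*Step 2: moving $\mathbf g$ one cell at a time.* Fix a 1-Lipschitz function $\varphi:\mathbb C\to[0,\infty)$ and a word. For an $R\times L$ array $\mathbf h$, let $\mathbf h_j$ be its block of columns in the cell of $\mathbf u_j$. Define

$$\Phi_j(\mathbf h)=\operatorname{avg}\,\mathbb E_\xi\,\varphi\Big(\mathbf U_{\mathbf h}\mathbf v_j+\sqrt{1-\|\mathbf v_j\|_2^2}\;\xi\Big)^2.$$

This depends only on $\mathbf h_1,\dots,\mathbf h_j$, and $\Phi_0=\mathbb E\varphi(\xi)^2$. If $\mathbf h_j$ is Gaussian, each entry of $\mathbf U_{\mathbf h}\mathbf u_j$ is distributed as $\sqrt{\alpha_j}\,\xi'$. Hence averaging $\Phi_j$ over a Gaussian $\mathbf h_j$ gives $\Phi_{j-1}$.

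Given $\mathbf g$, choose $\mathbf h_1,\mathbf h_2,\dots$ in turn. Let $\mathbf h_j$ minimize the left side of the following equation, which then defines $\zeta_j$:

$$\Phi_j(\mathbf h)+\frac{\alpha_j}{\theta R}\|\mathbf h_j-\mathbf g_j\|_F^2=\Phi_{j-1}(\mathbf h)+\frac{\alpha_j}{\theta R}\,\zeta_j. \tag{6}$$

Minimizers exist because $\Phi_j$ is continuous and non-negative, and we take the lexicographically first. On unused cells, put $\mathbf h=\mathbf g$.

Applying (4) to $F=\theta R\,\Phi_j/\alpha_j$, as a function of $\mathbf h_j$, gives $\mathbb E[e^{\zeta_j}\mid\mathbf g_1,\dots,\mathbf g_{j-1}]\le1$. Therefore

$$\mathbb P(\zeta_1+\dots+\zeta_j>j\theta^2R)\le e^{-j\theta^2R}.$$

This event involves only the first $j$ letters, for which there are at most $T^j$ choices. Suppose $\theta^2R\ge2\log T$. Outside an event of probability $\sum_{j\geq1}T^je^{-j\theta^2R}\le2e^{-\theta^2R/2}$, we then have $\zeta_1+\dots+\zeta_j\le j\theta^2R$ for all words and all $j$.

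The weights are non-increasing, so summation by parts, with $\alpha_{J+1}=0$, gives

$$\sum_j\alpha_j\zeta_j=\sum_j(\alpha_j-\alpha_{j+1})(\zeta_1+\dots+\zeta_j)\le\theta^2R\sum_j\alpha_j\le\theta^2R.$$

Put $G=R^{-1}\sum_j\alpha_j\|\mathbf h_j-\mathbf g_j\|_F^2$. Summing (6) yields $\Phi_J(\mathbf h)+G/\theta\le\Phi_0+\theta$. By Minkowski's inequality and (5), $\Phi_J(\mathbf g)^{1/2}\le\Phi_J(\mathbf h)^{1/2}+C_1G^{1/2}$. Cauchy–Schwarz now gives

$$\Phi_J(\mathbf g)\le(1+C_1^2\theta)(\Phi_0+\theta)\quad\text{for every word}.$$

*Step 3: all unit vectors.* Approximate a unit vector $\mathbf v$ as in Step 1. Then $1-\|\mathbf v_J\|_2^2\le4\varepsilon$, so

$$\|\varphi(\mathbf U_{\mathbf g}\mathbf v)\|_{\rm av}\le\sqrt{(1+C_1^2\theta)(\mathbb E\varphi(\xi)^2+\theta)}+2\sqrt\varepsilon+2\varepsilon\|\mathbf U_{\mathbf g}\|_{\rm av}. \tag{7}$$

Take $\varphi(z)=|z|$ and the supremum over $\mathbf v$. For small $\varepsilon$ and $\theta$, this gives $\|\mathbf U_{\mathbf g}\|_{\rm av}^2\le1+\delta$.

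Next take the 1-Lipschitz functions $\varphi(z)=\delta\sqrt{2\pm\cos(2t\operatorname{Re}z)}$, with $t$ in a grid of spacing $\delta/8$ in $[0,1/\delta]$. They satisfy $\mathbb E\varphi(\xi)^2=\delta^2(2\pm e^{-t^2})$. For small $\varepsilon$ and $\theta$, (7) gives $\operatorname{avg}\varphi(\mathbf U_{\mathbf g}\mathbf v)^2\le\mathbb E\varphi(\xi)^2+\delta^3/2$. Using both signs,

$$\big|\operatorname{avg}\cos(2t\operatorname{Re}\mathbf U_{\mathbf g}\mathbf v)-e^{-t^2}\big|\le\delta/2$$

on the grid. The left side is 4-Lipschitz in $t$, so it is at most $\delta$ on all of $[0,1/\delta]$.

The number of functions $\varphi$ used depends only on $\delta$, and $\log T\le C_\delta(L/K+\log K)$. A union bound completes the proof. □

For the last part, put $p=129k$. For a Hermitian $N\times N$ matrix $\mathbf H$, define

$$\widehat{\mathbf H}=(\mathbf f_j^\star\mathbf H\mathbf f_{j'})_{|j|,|j'|\le p},\qquad\mathcal E(\mathbf H)=\|\widehat{\mathbf H}\|_*,\qquad\omega_L(\mathbf H)=\max_{|j|,|j'|\le L}|\mathbf f_j^\star\mathbf H\mathbf f_{j'}|.$$

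**Lemma 3.3.** *Let $0\le\lambda\le c/\Delta^2$, with $c$ a small enough absolute constant. Suppose that the objective of (3) at $\mathbf X\succcurlyeq0$ is no larger than at $\mathbf X_0$. Then $\mathbf H=\mathbf X-\mathbf X_0$ satisfies, for every $L\ge k$,*

$$\|\mathbf H\|_1\le C\Delta^2(\mathcal E(\mathbf H)+\sigma),\qquad\omega_L(\mathbf H)\le CL^3(\mathcal E(\mathbf H)+\sigma).$$

*Proof.* We use the following result [15, Lemmas 2.2–2.5]; see also [16, Lemma 2.4]. Let $f_c\ge128$ be even, and let $S\subset\mathbb R/\mathbb Z$ have separation at least $2.5/f_c$. For each vector $\mathbf u$ of unimodular values on $S$, there is a trigonometric polynomial $q_{\mathbf u}$ of degree at most $f_c$ that takes these values, has zero derivative on $S$, and obeys

$$|q_{\mathbf u}(\tau)|\le1-c_0\min\{1,f_c^2\operatorname{dist}(\tau,S)^2\}.$$

Here $c_0>0$ is absolute. The coefficients are obtained by solving the linear system of interpolation conditions, so $q_{\mathbf u}$ is linear in $\mathbf u$.

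Let $V$ attain $\sigma$, and take $S=V/N$ and $f_c=128k$. The separation is at least $\Delta/N\ge1/(2k)$, so the result applies. Put $\vartheta(\tau)=\min\{1,k^2\operatorname{dist}(\tau,S)^2\}$ and write $q_{\mathbf u}=\sum_{t\in V}u_tq_t$. Each $q_t$ equals 1 at $t/N$, vanishes on the rest of $S$, and has zero derivative on $S$. Maximizing over $\mathbf u$ gives

$$\sum_{t\in V}|q_t(\tau)|\le1-c_0\vartheta(\tau). \tag{8}$$

We identify a function with its vector of samples at the points $n/N$, and abbreviate $\mathcal E=\mathcal E(\mathbf H)$. By Parseval's identity, polynomials $a,b$ of degree at most $p$ satisfy

$$|\mathbf a^\star\mathbf H\mathbf b|\le\mathcal E\,\sup|a|\,\sup|b|. \tag{9}$$

*Mass away from $V$.* Define $\mathcal T(\mathbf M)=\sum_{n,n'}(\vartheta[n]+\vartheta[n'])|M[n,n']|$. Let $q=q_{\mathbf u}$, where $\mathbf u$ holds the phases of $\mathbf x_0$ on $V$, chosen arbitrarily at zeros. The entries of $\mathbf X_0$ outside $V\times V$ have total modulus $\sigma$. Hence $\mathbf q^\star\mathbf X_0\mathbf q\ge\|\mathbf X_0\|_1-2\sigma$ and $\mathcal T(\mathbf X_0)\le2\sigma$.

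By (8), $1-|q[n]||q[n']|\ge\frac{c_0}2(\vartheta[n]+\vartheta[n'])$. The hypothesis gives $\|\mathbf X\|_1\le\|\mathbf X_0\|_1+\lambda\|\mathbf H\|_1$. Together with (9), these imply

$$\tfrac{c_0}2\mathcal T(\mathbf X)\le\|\mathbf X\|_1-\mathbf q^\star\mathbf X\mathbf q\le\mathcal E+2\sigma+\lambda\|\mathbf H\|_1.$$

Consequently,

$$\mathcal T(\mathbf H)\le C(\mathcal E+\sigma+\lambda\|\mathbf H\|_1). \tag{10}$$

*The $\ell_1$ error.* Let $\mathbf H'$ be $\mathbf H$ with its $V\times V$ block set to zero. For $n\notin V$, we have $\vartheta[n]\ge k^2/N^2\ge1/(4\Delta^2)$, so $\|\mathbf H'\|_1\le4\Delta^2\mathcal T(\mathbf H)$.

Let $\mathbf Q$ have columns $\mathbf q_t$. Then $\mathbf Q^\star\mathbf H\mathbf Q=\mathbf H_{V\times V}+\mathbf Q^\star\mathbf H'\mathbf Q$, and (8) gives $\|\mathbf Q^\star\mathbf H'\mathbf Q\|_1\le\|\mathbf H'\|_1$.

Let the columns of $\mathbf N$ be the Fourier coefficient vectors of the $q_t$, so that $\mathbf Q^\star\mathbf H\mathbf Q=\mathbf N^\star\widehat{\mathbf H}\mathbf N$. By (8) and Parseval's identity, $\|\mathbf N\mathbf u\|_2\le1$ for unimodular $\mathbf u$. By duality, $\|\mathbf N^\star\mathbf z\|_1\le\|\mathbf z\|_2$ for all $\mathbf z$. Applying this to the eigenvectors of $\widehat{\mathbf H}$ gives $\|\mathbf Q^\star\mathbf H\mathbf Q\|_1\le\mathcal E$. Altogether,

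$$\|\mathbf H\|_1\le\mathcal E+2\|\mathbf H'\|_1\le\mathcal E+8\Delta^2\mathcal T(\mathbf H).$$

Substitute this into (10). When $\lambda\Delta^2$ is small enough, we obtain $\mathcal T(\mathbf H)\le C(\mathcal E+\sigma)$, and the first claim follows.

*Higher frequencies.* For $|j|\le L$, let

$$a_j(\tau)=\sum_{t\in V}e^{i2\pi jt/N}q_t(\tau)\Big[1+\frac jk\big(e^{i2\pi k(\tau-t/N)}-1\big)\Big].$$

This polynomial has degree at most $p$ and modulus at most $3L/k$. It has the same value and derivative as $e^{i2\pi j\tau}$ on $S$.

The remainder $\rho_j(\tau)=e^{i2\pi j\tau}-a_j(\tau)$ satisfies $|\rho_j|\le4L/k$. Bernstein's inequality gives $|\rho_j''|\le4\pi^2(L^2+3p^2L/k)\le CL^2$. By Taylor's theorem, $|\rho_j|\le C(L/k)^2\vartheta$. Finally,

$$\mathbf f_j^\star\mathbf H\mathbf f_{j'}=\mathbf a_j^\star\mathbf H\mathbf a_{j'}+\boldsymbol\rho_j^\star\mathbf H\mathbf f_{j'}+\mathbf a_j^\star\mathbf H\boldsymbol\rho_{j'}.$$

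By (9), this has modulus at most $9(L/k)^2\mathcal E+C(L/k)^3\mathcal T(\mathbf H)$, which proves the second claim. □

### 3.3. A Specific Design

A band-limited mask acts on the spectrum as a sliding window. The window does not wrap around, so the cyclic model does not apply directly. We therefore give the spectrum of each mask exponential tails. They decay slowly enough that sliding is a small perturbation, and they are long enough that wrapping around is negligible.

Let $1\le K\le k$ and $\delta=10^{-6}$, and let $b\ge10$ be an absolute constant that is fixed in the proof. Put

$$P=36C_1K/\delta^2,\qquad\mu=(2k)^{-b},\qquad W=p+K+\lceil P\log(1/\mu)\rceil,\qquad L=2W+1.$$

On $\Lambda=\{-W,\dots,W\}$, define the taper $w[l]=\exp(-\max\{|l|-p,0\}/P)$. Draw a Gaussian array $\gamma_r[l]$, for $0\le r<R$ and $l\in\Lambda$, and set

$$d_r[n]=\frac1{\sqrt\nu}\sum_{l\in\Lambda}w[l]\,\gamma_r[l]\,e^{-i2\pi ln/N}, \tag{11}$$

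where $\nu$ is the smallest number for which (2) holds. These masks have bandwidth $W=\mathcal O(k+K\log2k)$.

**Theorem 3.4.** *There are absolute constants $C,c>0$ such that the following holds for all $1\le\Delta\le N$, with $k=\lfloor N/\Delta\rfloor$. Suppose that*

*(i) $1\le K\le k$ and $R\ge C(k/K+\log2k)$;*

*(ii) $0\le\lambda\le c/\Delta^2$;*

*(iii) the masks are drawn according to (11).*

*Then, with probability at least $1-e^{-cR}$, simultaneously for all $\mathbf x_0\in\mathbb C^N$, all $\eta\ge0$ and all data satisfying (1), every optimizer $\mathbf X$ of (3) obeys*

$$\|\mathbf X-\mathbf X_0\|_{\rm lo}\le C(\eta+\sigma/k),\qquad\|\mathbf X-\mathbf X_0\|_1\le C\Delta^2(k\eta+\sigma).$$

*In particular, when $\eta=0$, the matrix $\mathbf X_0$ is the unique optimizer for every $\Delta$-separated $\mathbf x_0$.*

*Proof.* Since $K\le k$, we have $L\le Cbk^2$ with $C$ independent of $b$. Hence $\mu L^5\le Cb^52^{10-b}$. We fix $b$ so that $\mu L^5\le c_1$, where $c_1\le1$ is an absolute constant specified in Step 3. Then $L/K+\log K\le C(k/K+\log2k)$, so (i) allows us to apply Lemma 3.2.

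*Step 1: a tapered cyclic model.* Let $\oplus$ denote addition modulo $L$ on $\Lambda$. For $\mathbf v\in\mathbb C^\Lambda$, define

$$(\mathbf C_\gamma\mathbf v)[m,r]=\sum_l\gamma_r[l]\,v[l\oplus m],\qquad(\mathbf A\mathbf v)[m,r]=\sum_l\gamma_r[l]\frac{w[l]}{w[l\oplus m]}\,v[l\oplus m].$$

Applying unitary $L$ point DFTs to $\mathbf v$ and to each $\gamma_r$ turns $\mathbf C_\gamma$ into $\mathbf U_{\mathbf g}$ with $\mathbf g$ Gaussian. So $\mathbf C_\gamma$ is $(\delta/2)$-normal with probability at least $1-Ce^{-cR}\ge1/2$. By (5), $\|\mathbf C_\gamma\|_{\rm av}$ is $C_1/\sqrt R$-Lipschitz in $\gamma$. Concentration then gives $\mathbb E\|\mathbf C_\gamma\|_{\rm av}\le2+C_1\le2C_1$.

The function $\log w$ changes by at most $1/P$ at each step around the cycle. Thus, for $0\le j\le K-2$,

$$\beta_j[l]=\frac{w[l]}{w[l\oplus(j+1)]}-\frac{w[l]}{w[l\oplus j]}\quad\text{satisfies}\quad|\beta_j[l]|\le\frac{e^{K/P}}P\le\frac3P.$$

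Telescoping gives $w[l]/w[l\oplus m]=1+\sum_{j<m}\beta_j[l]$. So $\mathbf A-\mathbf C_\gamma$ is the sum over $j$ of the maps $\mathbf C_{\beta_j\gamma}$ with their rows $m\le j$ set to zero. Here $\beta_j\gamma$ is the entrywise product in $l$. Therefore

$$\|\mathbf A-\mathbf C_\gamma\|_{\rm av}\le\Gamma(\gamma):=\sum_j\|\mathbf C_{\beta_j\gamma}\|_{\rm av}.$$

The function $\beta\mapsto\mathbb E\|\mathbf C_{\beta\gamma}\|_{\rm av}$ is convex on $[-1,1]^\Lambda$. By symmetry, it equals $\mathbb E\|\mathbf C_\gamma\|_{\rm av}$ at every vertex. Hence $\mathbb E\Gamma\le6C_1K/P$. Moreover, $\Gamma$ is $3C_1K/(P\sqrt R)$-Lipschitz. With probability at least $1-e^{-R}$, we thus have $\Gamma\le9C_1K/P=\delta^2/4$.

A perturbation of this size changes $\operatorname{avg}\cos(2\operatorname{Re}\mathbf C_\gamma\mathbf z)$ by at most $\delta/2$ when $\|\mathbf z\|_2\le1/\delta$. It also keeps the squared norm below $1+\delta$. So $\mathbf A$ is $\delta$-normal.

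In addition, $\|\gamma\|_F^2\le4RL$ with probability at least $1-e^{-R}$. Since $R$ exceeds a large constant, all these events hold together with probability at least $1-e^{-cR}$. The rest of the proof is deterministic.

*Step 2: the actual measurements.* Define $\mathbf B:\mathbb C^N\to\mathbb C^\Lambda$ by $(\mathbf B\mathbf x)[l]=w[l]\,\mathbf f_l^\star\mathbf x$. The $(m,r)$th row of $\mathbf A\mathbf B$ and the rescaled measurement vector are, respectively,

$$\tilde{\mathbf a}^\star=\sum_l\gamma_r[l]w[l]\,\mathbf f_{l\oplus m}^\star,\qquad\mathbf a^\star=\sqrt\nu\,\mathbf f_m^\star\mathbf D_r=\sum_l\gamma_r[l]w[l]\,\mathbf f_{l+m}^\star.$$

The two sums differ only in terms with $l>W-K$, and there $w[l]\le\mu$. All the frequencies involved have modulus at most $L$. So every Hermitian $\mathbf H$ satisfies

$$|\mathbf a^\star\mathbf H\mathbf a-\tilde{\mathbf a}^\star\mathbf H\tilde{\mathbf a}|\le4\mu\|\gamma_r\|_1^2\,\omega_L(\mathbf H).$$

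Since $R^{-1}\sum_r\|\gamma_r\|_1^2\le L\|\gamma\|_F^2/R\le4L^2$, averaging gives

$$\operatorname{avg}\big|\nu\mathcal A(\mathbf H)-\tilde{\mathbf a}^\star\mathbf H\tilde{\mathbf a}\big|\le16\mu L^2\,\omega_L(\mathbf H). \tag{12}$$

First apply (12) to $\mathbf H=\mathbf e_n\mathbf e_n^\star$, where $n$ attains equality in (2). Here $\operatorname{avg}\mathcal A(\mathbf H)=1$, $\omega_L(\mathbf H)=1$ and $\|\mathbf B\mathbf e_n\|_2^2=\|\mathbf w\|_2^2\le2p+1+P$. Hence

$$\nu\le2\|\mathbf w\|_2^2+16\mu L^2\le Ck.$$

Now let $\mathbf H=\mathbf X-\mathbf X_0$ with $\mathbf X\succcurlyeq0$. Since $w[l]=1$ for $|l|\le p$, the matrix $\widehat{\mathbf H}$ is a principal submatrix of $\mathbf B\mathbf H\mathbf B^\star$. Apply Lemma 3.1 with $\mathbf Y=\mathbf B\mathbf X\mathbf B^\star$ and $\mathbf y=\mathbf B\mathbf x_0$, and then use (12):

$$\mathcal E(\mathbf H)\le Ck\operatorname{avg}|\mathcal A(\mathbf H)|+96\mu L^2\,\omega_L(\mathbf H). \tag{13}$$

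*Step 3: absorbing the tails.* The matrix $\mathbf X_0$ is feasible for (3) and the objective is coercive, so an optimizer $\mathbf X$ exists. Any optimizer satisfies $\operatorname{avg}|\mathcal A(\mathbf H)|\le2\eta$ and the hypothesis of Lemma 3.3. Substituting that lemma into (13) gives

$$\mathcal E(\mathbf H)\le Ck\eta+C_2\,\mu L^5\,(\mathcal E(\mathbf H)+\sigma),$$

where $C_2\geq1$ does not depend on $b$. With $c_1=1/(2C_2)$, we obtain $\mathcal E(\mathbf H)\le Ck\eta+\sigma$.

The first bound of the theorem follows from $\|\mathbf H\|_{\rm lo}\le\mathcal E(\mathbf H)/k$, and the second from Lemma 3.3. If $\eta=\sigma=0$, the second bound gives $\mathbf X=\mathbf X_0$. □

Choosing $K=\min\{k,\lceil k/\log2k\rceil\}$ gives $\mathcal O(\log2k)$ masks of bandwidth $\mathcal O(k)$, and $\mathcal O(k)$ measurements in total. If the detector provides $K>k$ frequencies, as in [1], the theorem applies to the first $k$ of them. In the noiseless case, the remaining constraints may be kept, since they only shrink the feasible set.

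## 4. A MATCHING LOWER BOUND

In this section, the masks and the reconstruction method are arbitrary.

**Theorem 4.1.** *Let $k\ge2$ and $K\ge1$, and let the masks satisfy (2). Suppose that some method, given $\mathbf Z$ and $\eta$, returns $\mathbf X$ with $\|\mathbf X-\mathbf X_0\|_{\rm lo}\le\kappa\eta$ for all $\Delta$-separated signals, all $\eta\ge0$ and all data satisfying (1). Then*

*(i) $R\ge\log k/\log(1+2\kappa)$, even if the guarantee is assumed only for single spikes;*

*(ii) $KR\ge2k-1$;*

*(iii) $K+2W\ge k$ if the masks have bandwidth $W$.*

*Proof.* Take two separated signals with lifts $\mathbf X_0$ and $\mathbf X_0'$. The midpoint of their noiseless data is admissible for both, with $\eta=\frac12\operatorname{avg}|\mathcal A(\mathbf X_0-\mathbf X_0')|$. The triangle inequality gives

$$\|\mathbf X_0-\mathbf X_0'\|_{\rm lo}\le\kappa\operatorname{avg}|\mathcal A(\mathbf X_0-\mathbf X_0')|. \tag{14}$$

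Consider the separated set $V=\{0,\Delta,\dots,(k-1)\Delta\}$. For distinct $n,n'\in V$, the unit vectors $\mathbf F_k\mathbf e_n/\sqrt k$ and $\mathbf F_k\mathbf e_{n'}/\sqrt k$ have inner product of modulus at most

$$\frac1{k\,|\sin(\pi(n-n')/N)|}\le\frac N{2k\Delta}\le\frac{k+1}{2k}\le\frac34.$$

Hence $\|\mathbf e_n\mathbf e_n^\star-\mathbf e_{n'}\mathbf e_{n'}^\star\|_{\rm lo}\ge2\sqrt{1-9/16}>1$.

The data of the spike $\mathbf e_n$ is $|d_r[n]|^2$, independently of $m$. Equip $\mathbb R^R$ with the norm $R^{-1}\|\cdot\|_1$. By (2) and (14), the $k$ vectors $(|d_r[n]|^2)_r$, $n\in V$, lie in the unit ball and are at least $1/\kappa$ apart. Comparing volumes gives $k\le(1+2\kappa)^R$, which is (i).

The columns of $\mathbf F_k$ indexed by $V$ form an invertible Vandermonde matrix. By (14), the data therefore determines each signal supported on $V$ up to a phase. The signals on $V$ with $x[0]>0$ form an open subset of $\mathbb R^{2k-1}$, which is mapped continuously and injectively into $\mathbb R^{KR}$. Invariance of domain gives (ii).

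Finally, with masks of bandwidth $W$, the data depends on at most $K+2W$ Fourier coefficients. If $K+2W<k$, some non-zero signal on $V$ has zero data. This contradicts (14) and proves (iii). □

For fixed $\kappa$, parts (i) and (ii) give $R\ge c_\kappa(k/K+\log k)$, which matches Theorem 3.4. For $R=3$, part (i) gives $\kappa\ge(k^{1/3}-1)/2$. A single spike has no vanishing Fourier coefficients, so this obstruction persists under the non-vanishing condition of [1].

## 5. CONCLUSIONS AND FUTURE DIRECTIONS

For $K\le k=\lfloor N/\Delta\rfloor$, we showed that on the order of $k/K+\log2k$ masks are necessary and sufficient to recover every $\Delta$-separated signal with bounded noise amplification at the $k$ lowest frequencies. The bound does not depend on the fineness of the grid. It is attained by band-limited masks and the semidefinite program of [1], with trace weight $\mathcal O(\Delta^{-2})$, without any non-vanishing condition.

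Several questions remain. Our constants are very large and have not been optimized, and the masks are random rather than explicit. We have not shown that the factor $\Delta^2$ in the full-resolution error is optimal. We have also not determined the best noise amplification that (3) can achieve with a fixed number of masks; Theorem 4.1 shows only that it must grow at least like $k^{1/R}$.

## 6. REFERENCES

[1] K. Jaganathan, J. Saunderson, M. Fazel, Y. C. Eldar and B. Hassibi, "Phaseless super-resolution using masks," IEEE International Conference on Acoustics, Speech and Signal Processing (2016): 4039-4043.

[2] F. Salehi, K. Jaganathan and B. Hassibi, "Multiple illumination phaseless super-resolution (MIPS) with applications to phaseless DOA estimation and diffraction imaging," arXiv:1701.03515 (2017).

[3] M. Cho, C. Thrampoulidis, W. Xu and B. Hassibi, "Phaseless super-resolution in the continuous domain," arXiv:1609.08522 (2016).

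[4] K. Jaganathan, "Convex programming-based phase retrieval: Theory and applications," Ph.D. thesis, California Institute of Technology (2016).

[5] B. G. Bodmann and A. Abouserie, "Spikes, roots, and modulations: Phase retrieval for finitely-supported complex measures," arXiv:2204.00190 (2022).

[6] E. J. Candès, X. Li and M. Soltanolkotabi, "Phase retrieval from coded diffraction patterns," Applied and Computational Harmonic Analysis 39 (2015): 277-299.

[7] D. Gross, F. Krahmer and R. Kueng, "Improved recovery guarantees for phase retrieval from coded diffraction patterns," Applied and Computational Harmonic Analysis 42 (2017): 37-64.

[8] G. Huang and S. Li, "PhaseLift for coded diffraction patterns: Optimal sampling rate," arXiv:2608.02450 (2026).

[9] J.-F. Cai, Z. Jin, T. Wu and R. Xia, "Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns," arXiv:2609.30825 (2026).

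[10] S. Bahmani and J. Romberg, "Efficient compressive phase retrieval with constrained sensing vectors," Advances in Neural Information Processing Systems (2015): 523-531.

[11] E. J. Candès and X. Li, "Solving quadratic equations via PhaseLift when there are about as many equations as unknowns," Foundations of Computational Mathematics 14 (2014): 1017-1026.

[12] Y. Cherapanamjeri and J. Nelson, "Uniform approximations for randomized Hadamard transforms with applications," arXiv:2203.01599 (2022).

[13] M. Talagrand, "Transportation cost for Gaussian and other product measures," Geometric and Functional Analysis 6 (1996): 587-600.

[14] S. G. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," Journal of Functional Analysis 163 (1999): 1-28.

[15] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," Communications on Pure and Applied Mathematics 67 (2014): 906-956.

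[16] E. J. Candès and C. Fernandez-Granda, "Super-resolution from noisy data," Journal of Fourier Analysis and Applications 19 (2013): 1229-1254.
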